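# Admissibility of Bias-Aware Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias-aware confidence interval cannot guarantee detection of effects smaller than twice its bias bound. This paper asks whether another honest interval can recover some of this loss without giving up power anywhere. In Gaussian models with a convex symmetric nuisance class, an interval on the bias–variance frontier can be improved in this way if and only if its worst-case bias splits additively between a second estimator and the difference of the two. A related criterion classifies every linear bias-aware interval over a polyhedral class. In regression discontinuity with a bounded second derivative, the uniform-kernel interval is admissible and the triangular-kernel interval is not. In regression with a bounded control coefficient, an arbitrarily large share of the dead zone of the shortest bias-aware interval can be removed with no loss of power.

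## 1 Introduction

Bias-aware intervals enlarge the critical value of a linear estimator to cover its worst-case bias $\bar B$. They are used in regression discontinuity (Armstrong and Kolesár, 2018, 2020; Imbens and Wager, 2019), difference-in-differences (Rambachan and Roth, 2023) and regression with many controls (Armstrong, Kolesár and Kwon, 2026). Freeman (2026) shows that such an interval has a *dead zone* of half-width $2\bar B$, in which rejection cannot be guaranteed beyond size, and that no honest test built from the same estimator escapes it. A test that uses all the data and is tuned to one alternative can do better at that alternative, but it may lose power at others.

This paper asks whether the whole loss is the price of honesty, or whether some of it can be recovered for nothing. The requirement is that another honest interval reject every false value at least as often, under every distribution in the model. The paper characterises when this is possible.

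The organising idea is that the interval spends its full size only when the bias is extreme. An extreme bias may force a testable restriction to bind, so that the least-favourable distributions sit on an edge of the model. Rejection probability can then be rearranged so that the only distributions at which power falls lie beyond that edge. Theorem 1 turns this into a non-randomised interval with strictly smaller expected length under every distribution and a strictly smaller dead zone. Theorem 2 gives the converse. Theorem 3 shows that the avoidable part can be almost the whole dead zone.

**Example 1 (Regression discontinuity).** Under a bound on the second derivative, the triangular-kernel interval is dominated. In the white-noise model the improvement uses only the estimates at the chosen bandwidth and at half of it. The uniform-kernel interval is admissible. If the bound is on the integrated squared second derivative instead, every bias-aware interval is admissible in a fixed design.

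**Example 2 (Bounded controls).** When each control coefficient is bounded, the admissible bias-aware intervals are exactly those centred at least squares on a subset of the controls. The shrinkage estimators chosen to shorten the interval give inadmissible intervals.

**Example 3 (Difference-in-differences).** With one post-period and bounded second differences of the trend, an interval on the bias–variance frontier is admissible only if it extrapolates from the last two pre-treatment periods alone.

### Related literature

Donoho (1994) shows that the best affine fixed-length interval is nearly minimax. Armstrong and Kolesár (2018) bound the possible gain in expected length at smooth functions, finding for instance 95.6% asymptotic efficiency at constants in a Lipschitz class. These results limit improvements without deciding whether a uniform one exists.

Several papers improve on linear procedures under a chosen criterion. Sacks and Strawderman (1982) do so for linear minimax estimators, and the idea of exploiting a statistic with a bounded mean is in their spirit. Evans, Hansen and Stark (2005) minimise maximum expected length for a bounded normal mean. Li and Müller (2021) study weighted average length under bounded controls. Rambachan and Roth (2023) show that fixed-length intervals can be inconsistent over some classes. The comparison here is in finite samples and must hold at every false value and every nuisance value at once.

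Convex acceptance regions are admissible in exponential families when the alternatives are sufficiently unbounded (Birnbaum, 1955; Stein, 1956). Kabaila, Giri and Leeb (2010) prove an admissibility result for the usual regression interval. The bias-aware test also has a convex acceptance region, but a bounded nuisance can make it inadmissible. Two classical tools are used below, the variation-diminishing argument (Karlin, 1968) and the generalised Neyman–Pearson argument (Lehmann and Romano, 2005).

## 2 Main result

Section 2.1 constructs the improvement, Section 2.2 shows when none exists, and Section 2.3 shows how large it can be.

**Assumption 1.** In a real separable Hilbert space $H$, the analyst observes
$$Y=\beta x+\theta+\varepsilon,\qquad \beta\in\mathbb R,\quad \theta\in\mathcal C,$$
where $x\neq0$ is known and $\varepsilon$ is standard Gaussian noise. The class $\mathcal C$ is closed, convex and symmetric about zero, and $x$ and $\mathcal C$ span a dense subspace. The level is $\alpha\in(0,1/2)$.

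A known covariance is covered by whitening. The spanning condition only discards directions that carry pure noise. Assumption 1 is maintained throughout.

Write $\Theta=\mathbb Rx+\mathcal C$ for the set of possible means, and $\bar B(q)=\sup_{\theta\in\mathcal C}\langle q,\theta\rangle$. A *weight* is a vector $w$ with $\langle w,x\rangle=1$ and $\bar B:=\bar B(w)<\infty$. Its estimator is $\hat\beta=\langle w,Y\rangle$ and its *bias-aware interval* is $\mathcal B=[\hat\beta-\chi,\hat\beta+\chi]$, where $\chi$ solves
$$\pi(\bar B)=\alpha,\qquad \pi(\mu):=\Pr\{|\mu+\|w\|Z|>\chi\},\quad Z\sim N(0,1).$$
Thus $\chi=\|w\|\,\mathrm{cv}_\alpha(\bar B/\|w\|)$, with $\mathrm{cv}_\alpha(s)$ the $1-\alpha$ quantile of $|s+Z|$. The version with half-width $\bar B+z_{1-\alpha/2}\|w\|$ contains this interval, so any improvement on $\mathcal B$ also improves on it.

**Definition 1 (Dominance).** A confidence set $\mathcal B'$, possibly randomised, is *honest* if $\Pr_{\beta,\theta}\{\beta\in\mathcal B'\}\ge1-\alpha$ for all $(\beta,\theta)$. It *dominates* $\mathcal B$ if it is honest and
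$$\Pr_{\beta,\theta}\{b\notin\mathcal B'\}\ \ge\ \Pr_{\beta,\theta}\{b\notin\mathcal B\}\qquad\text{for all }\theta\in\mathcal C\text{ and }b\ne\beta,$$
with strict inequality somewhere. The interval $\mathcal B$ is *admissible* if no set dominates it.

All intervals constructed below are translation equivariant. Following Freeman (2026), the dead zone of such an interval is the set of $\xi$ with $\inf_\theta\Pr_{\beta,\theta}\{\beta+\xi\notin\mathcal B'\}\le\alpha$. For $\mathcal B$ it is $[-2\bar B,2\bar B]$.

**Definition 2 (Companion).** A weight $\tilde w\neq w$ is a *companion* of $w$ if
$$\bar B(w)=\bar B(\tilde w)+\bar B(w-\tilde w).$$
It is a *correlated* companion if $\langle w,w-\tilde w\rangle\ne0$.

The contrast $\langle w-\tilde w,Y\rangle$ is a specification statistic whose law does not depend on $\beta$. Additivity says that the bias of $\hat\beta$ is extreme only when the mean of this statistic is extreme. Correlation says that the orthogonality condition of Hausman (1978) fails for $\hat\beta$.

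### 2.1 Inadmissibility of bias-aware intervals

Let $\tilde w$ be a correlated companion, and put
$$\kappa=\|w-\tilde w\|,\qquad q=(w-\tilde w)/\kappa,\qquad \bar v=\bar B(q),\qquad c=\langle w,q\rangle\ne0 .$$
Since $q\perp x$, the spanning condition gives $\bar v>0$, and so $\bar B=\bar B(\tilde w)+\kappa\bar v>0$. Define
$$V=\langle q,Y\rangle,\qquad T=\hat\beta-cV .$$
These are independent. The variance $\tau^2=\|w\|^2-c^2$ of $T$ is positive, because $w$ is not a multiple of $q$. For a tested value $b$,
$$T-b\sim N(m,\tau^2),\qquad V\sim N(v,1),\qquad |v|\le\bar v .$$

The interval $\mathcal B$ accepts $b$ when $(T-b,V)$ lies in
$$A_0=\{(t,y):|t+cy|\le\chi\}=\{y_1^0(t)\le y\le y_2^0(t)\},\qquad y^0_{1,2}(t)=-t/c\mp\chi/|c|.$$
It rejects with probability $\pi(m+cv)$. When $b=\beta$, the mean $(m,v)$ lies in the parallelogram
$$K=\{(m,v):|v|\le\bar v,\ |m+cv-\kappa v|\le\bar B(\tilde w)\}.$$
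Within $K$, the size reaches $\alpha$ only at the two vertices $\pm p_*$, where $p_*=(m_*,\bar v)$ and $m_*=\bar B-c\bar v$. For another acceptance region $A$, the gain in rejection probability is
$$G(m,v)=P_{m,v}(A_0)-P_{m,v}(A).$$

The first lemma reduces the comparison of power to the two edges $v=\pm\bar v$.

**Lemma 1 (Edges control the interior).** Suppose that $A\triangle A_0$ has positive Lebesgue measure and that $G(m,\pm\bar v)\ge0$ for all $m$. Then $G(m,v)>0$ for all $m$ and all $|v|<\bar v$.

**Proof.** Fix such a point $(m,v)$, and put $g=\mathbf 1_{A_0}-\mathbf 1_A$ and $X=t+cy$. Tilting $P_{m,v}$ by $e^{\lambda X}$ gives $P_{m+\lambda\tau^2,\,v+\lambda c}$. As $c\ne0$, there are $\lambda_1<0<\lambda_2$ for which the tilted means lie on the two edges. Hence $E_{m,v}[ge^{\lambda_jX}]\ge0$ for $j=1,2$. Let
$$k(X)=1-\frac{\sinh(\lambda_2\chi)\,e^{\lambda_1X}+\sinh(-\lambda_1\chi)\,e^{\lambda_2X}}{\sinh((\lambda_2-\lambda_1)\chi)} .$$
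This function is strictly concave and vanishes at $\pm\chi$. It is therefore positive inside $A_0$ and negative outside. Since $g\ge0$ on $A_0$ and $g\le0$ off it, $E_{m,v}[gk]>0$. Both exponentials enter $k$ with negative coefficients, so $G(m,v)=E_{m,v}g\ge E_{m,v}[gk]>0$. ∎

The second lemma shows that small gains on the two edges can be prescribed separately. The $C^1$ norm is the sum of the supremum norms of a function and its derivative.

**Lemma 2 (Prescribing the edge gains).** Fix a compact interval $J$. There are $\epsilon_0,C>0$ with the following property. If $r_+$ and $r_-$ are supported in $J$ and have $C^1$ norm at most $\epsilon\le\epsilon_0$, there are $C^1$ functions $y_1<y_2$ such that, for all $t$ and both signs,
$$\Phi(y_2(t)\mp\bar v)-\Phi(y_1(t)\mp\bar v)=\Phi(y_2^0(t)\mp\bar v)-\Phi(y_1^0(t)\mp\bar v)-r_\pm(t).\tag{1}$$
They satisfy $\|y_j-y_j^0\|_{C^1}\le C\epsilon$, equal $y_j^0$ wherever $r_+=r_-=0$, and are strictly monotone in the same direction as $y_j^0$. The constants do not involve $\tau$, and are uniform over compact sets of $(c,\chi)$ with $c\ne0$ and $\chi>0$.

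**Proof.** As a function of $(y_1,y_2)$, the pair of left sides in (1) has Jacobian determinant
$$\varphi(y_2-\bar v)\varphi(y_1+\bar v)-\varphi(y_1-\bar v)\varphi(y_2+\bar v),$$
where $\varphi$ is the standard normal density. This is positive for $y_1<y_2$. By the implicit function theorem and compactness, (1) has a solution that is smooth in $(t,r_+,r_-,c,\chi)$ for $t\in J$ and small $r_\pm$, and that equals $y^0(t)$ at $r_\pm=0$. Substituting $r_\pm(t)$ gives the $C^1$ bound. The slope of $y_j^0$ is $-1/c\ne0$, so monotonicity is preserved for small $\epsilon_0$. ∎

The third lemma protects honesty, and it is here that additivity of the bias is needed.

**Lemma 3 (Honesty).** There is $k_0>0$ with the following property. Suppose $G(p_*)=0$, and let $p=(m,v)\in K$ have $m+cv\ge0$. If
$$(1+1/\tau)\,P_{p'}(A\triangle A_0)^{1/2}\le k_0$$
for all $p'$ on the segment from $p$ to $p_*$, then $P_p(A)\ge1-\alpha$. The same holds for $m+cv\le0$ with $-p_*$ in place of $p_*$. The constant is uniform when $(\|w\|,\bar B,\kappa,|c|)$ ranges over a compact subset of $(0,\infty)^4$.

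**Proof.** Put $\mu=m+cv$. The definition of $K$ gives $\bar B-\mu\ge\kappa(\bar v-v)\ge0$. Hence
$$\|p-p_*\|\le\big(1+(1+|c|)/\kappa\big)(\bar B-\mu).$$
The function $\pi$ is strictly increasing on $[0,\bar B]$ with $\pi'(\bar B)>0$, so $\alpha-\pi(\mu)$ is at least a positive multiple of $\bar B-\mu$ there. Thus $\alpha-\pi(\mu)\ge k_0\|p-p_*\|$ for some $k_0>0$, with the stated uniformity.

Differentiating under the integral and applying Cauchy–Schwarz gives $\|\nabla G(p')\|\le(1+1/\tau)P_{p'}(A\triangle A_0)^{1/2}$. So $G(p)\le k_0\|p-p_*\|$, and the rejection probability $\pi(\mu)+G(p)$ is at most $\alpha$. The other case is symmetric. ∎

Write $\varphi_\tau$ for the $N(0,\tau^2)$ density. The next proofs use the identity
$$\int r(t)\varphi_\tau(t-m)\,dt=e^{-\lambda^2\tau^2/2}\int r(m_*+s)\varphi_\tau(s)e^{\lambda s}\,ds,\qquad \lambda=\frac{m-m_*}{\tau^2}.\tag{2}$$

**Theorem 1 (Inadmissibility).** If $w$ has a correlated companion, then $\mathcal B$ is dominated by a non-randomised interval
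$$\mathcal B'=[\hat\beta-\chi_-(V),\ \hat\beta+\chi_+(V)],$$
where $\chi_\pm$ are $C^1$ and equal $\chi$ outside a bounded set. Moreover:

(i) for every $(\beta,\theta)$, the rejection probability is strictly higher at all but at most one value $b$;

(ii) for every $(\beta,\theta)$, the expected length is strictly smaller;

(iii) the dead zone lies in $[-d,d]$ for some $d<2\bar B$.

**Proof.** Let $\psi$ be a smooth, compactly supported probability density, and let $\hat\psi(\lambda)=\int\psi(s)e^{\lambda s}ds>0$. Set
$$r_+(t)=\epsilon\,\frac{\psi''(t-m_*)}{\varphi_\tau(t-m_*)},\qquad r_-(t)=r_+(-t).$$
For small $\epsilon$, Lemma 2 gives a region $A=\{y_1(t)\le y\le y_2(t)\}$. By (1), (2) and two integrations by parts,
$$G(m,\bar v)=\epsilon\,\lambda^2\hat\psi(\lambda)\,e^{-\lambda^2\tau^2/2},\qquad G(m,-\bar v)=G(-m,\bar v).$$
So $G\ge0$ on both edges, with equality only at $\pm p_*$. By Lemma 1, $G>0$ on the whole strip $|v|\le\bar v$ apart from these two points.

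Also $P_p(A\triangle A_0)=O(\epsilon)$ uniformly in $p$. For small $\epsilon$, Lemma 3 therefore shows that $\mathcal B'=\{b:(T-b,V)\in A\}$ is honest. The functions $y_j$ are $C^1$ bijections of $\mathbb R$, monotone in the same direction, so $\mathcal B'$ is the interval with endpoints $T-y_j^{-1}(V)$. This has the stated form.

For fixed $(\beta,\theta)$, varying $b$ changes $m$ and leaves $v$ fixed, which gives (i). Expected length equals $\int\Pr\{b\in\mathcal B'\}\,db$ (Pratt, 1961), which gives (ii).

For (iii), take $\xi=\beta-b\ge2\bar B$. The mean is $(m+\xi,v)$ with $(m,v)\in K$, and $m+\xi+cv\ge\bar B$. If this inequality is strict, $\mathcal B$ already has power above $\alpha$. Equality forces $(m,v)=-p_*$. The mean is then on the edge $v=-\bar v$ and differs from $-p_*$, so $G>0$. The minimum power of $\mathcal B'$ over the compact set $K$ thus exceeds $\alpha$ for all $\xi\ge2\bar B$. By continuity it does so for slightly smaller $\xi$ as well. Negative $\xi$ is symmetric. ∎

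### 2.2 When no improvement exists

**Definition 3 (Frontier weight).** For $\Delta>0$ with $\Delta x/2\notin\mathcal C$, let $\theta^*$ be the projection of $\Delta x/2$ on $\mathcal C$, and let $e=\Delta x/2-\theta^*$. The vector $w=e/\langle e,x\rangle$ is a *frontier weight*.

The projection inequality shows that $\theta^*$ attains $\bar B(e)\ge0$. Hence $\langle e,x\rangle\Delta/2=\|e\|^2+\bar B(e)>0$, and $w$ is well defined. These weights trace the bias–variance frontier, and the length-optimal interval is chosen among them (Donoho, 1994; Armstrong and Kolesár, 2018). The means $\theta^*$ and $\Delta x-\theta^*$ are the closest pair whose targets are $0$ and $\Delta$.

**Theorem 2 (Characterisation).**

(i) If some $\theta^*\in\mathcal C$ attains $\bar B(w)$ and $\theta^*+tw\in\Theta$ for all small $|t|$, then $\mathcal B$ is admissible.

(ii) If $w$ is a frontier weight, then $\mathcal B$ is admissible if and only if $w$ has no companion.

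(iii) If $H$ is finite dimensional and $\mathcal C$ is a polyhedron, then for any weight $w$, $\mathcal B$ is admissible if and only if $w$ has no correlated companion.

**Proof.** Let $\mathcal B'$ be honest and at least as powerful as $\mathcal B$ everywhere. Fix a tested value, which by translation can be taken as $b=0$. Let $\phi$ and $\phi'$ be the dual tests. Put $g=\phi'-\phi$, and let $D(f)=E_fg$ when $Y$ has mean $f$. It suffices to show that $g=0$ almost surely under one mean, since all the laws are equivalent.

By continuity in $\beta$, $D\ge0$ on all of $\Theta$. Let $\theta^*$ attain $\bar B(w)$. Then $E_{\theta^*}\phi=\alpha$, so honesty gives $D(\theta^*)=0$. Write $Z_u=\langle u,Y-\theta^*\rangle$. The directional derivatives at $\theta^*$ are
$$\partial_uD=E_{\theta^*}[gZ_u],\qquad \partial_u^2D=E_{\theta^*}[g(Z_u^2-\|u\|^2)].$$
Since $\hat\beta=\bar B+Z_w$ and $D(\theta^*)=0$,
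$$E_{\theta^*}[g(\chi^2-\hat\beta^2)]=-2\bar B\,\partial_wD-\partial_w^2D.\tag{3}$$
The integrand on the left is nonnegative, and its expectation vanishes only if $g=0$ almost surely. Now suppose that
$$\partial_wD=0\quad\text{and}\quad\theta^*+tw\in\Theta\ \text{ for small }t>0.\tag{4}$$
Then $\partial_w^2D\ge0$, and (3) forces $g=0$.

*Part (i).* The function $t\mapsto D(\theta^*+tw)$ has an interior minimum at zero, so (4) holds.

*Part (ii).* Take $\theta^*$ and $e$ from Definition 3. Suppose first that $\tilde w$ is a companion. As $\theta^*$ attains $\bar B(w)$, additivity forces it to attain $\bar B(w-\tilde w)$ too. Since $w-\tilde w\perp x$,
$$\langle e,w-\tilde w\rangle=-\langle\theta^*,w-\tilde w\rangle=-\bar B(w-\tilde w)<0.$$
The companion is thus correlated, and Theorem 1 applies.

Suppose instead that there is no companion. Define $q\in H$ by $\langle q,u\rangle=-\partial_uD$. The point $\theta^*$ minimises $D$ over $\Theta$ and maximises $E_\theta\phi'$ over $\mathcal C$. The first-order conditions are, for all $\theta\in\mathcal C$,
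$$\langle q,x\rangle=0,\qquad\langle q,\theta-\theta^*\rangle\le0,\qquad\langle\pi'(\bar B)w-q,\ \theta-\theta^*\rangle\le0.$$
If $\bar B=0$, then $\pi'(\bar B)=0$. So $q$ is orthogonal to $x$ and to $\mathcal C$, and $q=0$. If $\bar B>0$, put $\tilde w=w-q/\pi'(\bar B)$. Both $\tilde w$ and $w-\tilde w$ attain their worst-case bias at $\theta^*$, so these biases add. As there is no companion, again $q=0$. Finally $\theta^*+2e=\Delta x-\theta^*\in\Theta$, so convexity gives the rest of (4).

*Part (iii).* Theorem 1 gives one direction. For the other, suppose $w$ has no correlated companion. Take $\theta^*$ in the relative interior of the face of $\mathcal C$ that attains $\bar B(w)$, and let $N$ be the normal cone of $\mathcal C$ there. For a polyhedron, $w$ then lies in the relative interior of $N$.

If $q\in N\cap x^\perp$ is nonzero, then $w-\epsilon q\in N$ for small $\epsilon>0$. This vector is a companion, so $\langle w,q\rangle=0$. Thus $w$ is orthogonal to $N\cap x^\perp$, which is the normal cone of the polyhedron $\Theta$ at $\theta^*$. Both $w$ and $-w$ are therefore feasible directions in $\Theta$, and part (i) applies. ∎

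When $H$ is one dimensional, as in the basic model of exact confounding, part (i) always applies and nothing can be recovered.

**Remark 1 (One-sided intervals).** For a frontier weight, the test that rejects $\beta\le0$ when $\hat\beta>\bar B+z_{1-\alpha}\|w\|$ is the essentially unique Neyman–Pearson test of $\theta^*$ against $\Delta x-\theta^*$. It is always admissible. On the frontier, the avoidable loss is therefore specific to two-sided inference.

### 2.3 The size of the avoidable loss

Theorem 1 uses a small perturbation, but the attainable gain need not be small. Consider regression on a treatment and one control with a bounded coefficient. After rescaling, the sufficient statistics are independent and
$$T\sim N(\beta+v,\tau^2),\qquad V\sim N(v,1),\qquad|v|\le\bar v.\tag{5}$$
Here $T$ is the short regression estimate and $T-V$ is the long one. Small $\tau$ means that the treatment and the control are nearly collinear.

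The linear estimators are $\hat\beta=T-aV$. For $0<a<1$ the long regression is a correlated companion, and in the notation of Section 2.1,
$$\bar B=(1-a)\bar v,\qquad c=-a,\qquad\kappa=1-a,\qquad m_*=\bar v,\qquad K=\{(v,v):|v|\le\bar v\}.$$

**Theorem 3 (Almost all of the dead zone can be avoidable).** For every $\gamma\in(0,1)$ there are $\bar v$ and $\tau$ such that, in model (5), a shortest bias-aware interval $\mathcal B$ is dominated by a non-randomised interval $\mathcal B'$ with these properties:

(i) its dead zone lies in $[-\gamma\bar B,\gamma\bar B]$;

(ii) at some alternative its power is at least $1-\gamma$, while that of $\mathcal B$ is at most $\alpha+\gamma$.

The construction spends the unused size away from the two vertices. This costs an exponentially small amount of coverage at the vertices, which Lemma 2 then restores.

**Proof.** *Step 1: parameters.* Put $d=\gamma z_{1-\alpha}/4$. Choose $\alpha'<\alpha$, with $z'=z_{1-\alpha'/2}$, so that
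$$\Pi:=\Pr\{|Z+d|>z'\}>\alpha.$$
Choose $\bar a\in(0,1/2)$ with $\bar az'/(1-\bar a)\le d$.

The half-length $\chi$ is continuous in $(a,\tau,\bar v)$, including at $\tau=0$. It is minimised in $a\in[0,1]$, since a value outside this range has larger bias and variance than the nearest endpoint. At $\tau=0$ it equals $\bar v$ for $a=0$, and $a\,\mathrm{cv}_\alpha((1-a)\bar v/a)$ for $a>0$.

Now $\mathrm{cv}_\alpha(s)-s$ exceeds $z_{1-\alpha}$ and tends to it as $s\to\infty$. So at $\tau=0$, the value $a=0$ is the only minimiser if $\bar v=z_{1-\alpha}$, and is not a minimiser if $\bar v>z_{1-\alpha}$. Fix $\bar v$ slightly above $z_{1-\alpha}$, so that all minimisers at $\tau=0$ lie in $(0,\bar a)$. Let $\tau\to0$ along a sequence on which a length-optimal $a$ converges to some $a_0\in(0,\bar a)$. All limits below are along this sequence, and eventually $2d\le\gamma\bar B$.

*Step 2: a smaller acceptance region.* Given $T-b=t$, the interval $\mathcal B$ accepts when $V-t$ lies in
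$$I_0(t)=[L_0(t),U_0(t)]=\Big[\frac{(1-a)t-\chi}{a},\ \frac{(1-a)t+\chi}{a}\Big].$$
Since $\chi\ge(1-a)\bar v$, we have $L_0(t)\le-z'$ for $0\le t\le\bar v-d$, and $U_0(t)\ge z'$ for $t\ge0$. For $t\ge0$ define $I(t)=[L(t),U(t)]$ by
$$L(t)=\max\{L_0(t),-z'\},\qquad U(t)=\min\big\{U_0(t),\ \Phi^{-1}\big(1-\alpha'+\Phi(L(t))\big)\big\},$$
where $\Phi^{-1}(p)=\infty$ for $p\ge1$. Put $I(-t)=-I(t)$, and write $\pi_0(t)=\Pr\{Z\notin I_0(t)\}$. The definition gives four facts.

- $I(t)\subset I_0(t)$, and both endpoints of $I(t)$ are nondecreasing in $t$.
- $I(t)=[-z',z']$ for $|t|\le\bar v-d$.
- $\Pr\{Z\notin I(t)\}=\max\{\alpha',\pi_0(t)\}$.
- $I(t)=I_0(t)$ whenever $\pi_0(t)\ge\alpha'$.

The functions $\pi_0$ are uniformly Lipschitz. They converge uniformly to a limit that is strictly increasing in $|t|$ and equals $\alpha$ at $\bar v$. Fix $\eta\in(0,\min\{\bar v,\gamma a_0/2\})$ so small that eventually $I=I_0$ for $|t|\ge\bar v-\eta$. Let
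$$A_1=\{(t,y):|t|\le\bar v+\eta,\ y-t\in I(t)\}\subset A_0 .$$

*Step 3: restoring coverage at the vertices.* Let $p(t)$ be the conditional probability of $A_0\setminus A_1$ given $t$, when $v=\bar v$. It vanishes for $|t-\bar v|<\eta$. Put $\nu(ds)=p(\bar v+s)\varphi_\tau(s)\,ds$ and
$$\nu_0=\int d\nu,\qquad\nu_1=\int s\,d\nu,\qquad\nu_2=\eta^2\nu_0+\eta|\nu_1|.$$
All three are $O(e^{-\eta^2/(2\tau^2)})$. Fix a smooth even probability density $\psi$ supported in $[-\eta/2,\eta/2]$, and set
$$r_+(\bar v+s)=\frac{-\nu_0\psi(s)+\nu_1\psi'(s)+\nu_2\psi''(s)}{\varphi_\tau(s)},\qquad r_-(t)=r_+(-t).$$
These functions have $C^1$ norm $O(e^{-\eta^2/(4\tau^2)})$, and on their supports $A_1$ agrees with $A_0$. Modify the boundaries of $A_1$ there by Lemma 2, and call the result $A$.

Both boundaries of $A$ are increasing in $t$, so $\mathcal B'=\{b:(T-b,V)\in A\}$ is an interval. When it is empty it can be replaced by the point $T$, which changes no probability.

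By (1) and (2), $G(m,\bar v)$ is a positive multiple of
$$\int e^{\lambda s}d\nu+\hat\psi(\lambda)(-\nu_0-\nu_1\lambda+\nu_2\lambda^2).$$
This vanishes at $\lambda=0$. Using $e^{\lambda s}\ge1+\lambda s$, it is at least
$$\hat\psi(\lambda)\Big[\nu_2\lambda^2-(\nu_0+\nu_1\lambda)\big(1-1/\hat\psi(\lambda)\big)\Big].$$
As $1\le\hat\psi(\lambda)\le\cosh(\eta\lambda/2)$, we have $0\le1-1/\hat\psi(\lambda)\le\min\{\eta^2\lambda^2,\eta|\lambda|\}$. The bracket is therefore nonnegative. The other edge is the mirror image. So $G(\pm p_*)=0$, and Lemma 1 gives $G\ge0$ on the strip, strictly in its interior.

*Step 4: honesty.* Consider a null mean $(v,v)$. If $|v|\ge\bar v-\eta/2$, then $P_{v,v}(A\triangle A_0)=O(e^{-\eta^2/(8\tau^2)})$ uniformly. Lemma 3 thus applies for small $\tau$.

If $|v|\le\bar v-\eta/2$, note that $N(t,1)$ and $N(v,1)$ are within $|t-v|$ in total variation. The third fact of Step 2 then bounds the rejection probability by $\max\{\alpha',\pi_0(v)\}+o(1)$, uniformly in $v$. This is eventually below $\alpha$.

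*Step 5: power.* We claim that, whenever $|v|\le\bar v$ and $|t-v|\ge d$,
$$\Pr\{Z+v-t\notin I(t)\}\ge\Pi.\tag{6}$$
By symmetry take $t\ge0$. If $v\ge t+d$, then $t\le\bar v-d$, so $I(t)=[-z',z']$ and (6) is immediate.

If $v\le t-d$, consider $\mathbf 1_{I(t)}-\mathbf 1_{[-z',z']}$. It is nonpositive to the left of $z'$, is nonnegative to the right, and has nonpositive mean under $N(0,1)$. The likelihood ratio of $N(v-t,1)$ to $N(0,1)$ is decreasing, so its mean under $N(v-t,1)$ is also nonpositive. This proves (6).

When $|\beta-b|\ge2d$, the event $|T-b-v|\ge d$ has probability tending to one uniformly. By (6) the power is then at least $\Pi-o(1)>\alpha$, which gives (i).

For (ii), take $v=\bar v$ and $\beta-b=2\eta$. The interval $\mathcal B'$ rejects with probability at least $\Phi(\eta/\tau)\to1$. The interval $\mathcal B$ rejects with probability $\pi(\bar B+2\eta)\le\alpha+2\eta/a$, which is eventually below $\alpha+\gamma$. ∎

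The long regression interval has no dead zone in (5), but it is longer than $\mathcal B$. Theorem 3 obtains nearly the same dead zone while keeping all the power of the shortest bias-aware interval.

## 3 Applications

### 3.1 Regression discontinuity: the choice of kernel

Let the regression function on $[-1,1]$ be $\beta\mathbf 1\{u\ge0\}+\theta(u)$. Here $\theta$ is continuous at zero and has an absolutely continuous derivative on each side. The *Hölder class* imposes $|\theta''|\le M$, and the *Sobolev class* imposes $\int(\theta'')^2\le M^2$, with $M>0$.

In the *fixed design*, the function is observed with independent homoskedastic Gaussian errors at distinct nonzero points, at least two on each side. In the *white-noise model*, it is observed with noise level $n^{-1/2}$.

A local linear estimator in the fixed design is taken to give positive kernel weight to a window of at least two points nearest the cut-off on each side, and zero weight elsewhere.

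**Corollary 1.**

(i) In the fixed design with the Hölder class, a local linear interval is admissible if and only if its weights equal the uniform-kernel weights on the same windows. The triangular-kernel interval is inadmissible as soon as one window has three points.

(ii) In the fixed design with the Sobolev class, every bias-aware interval is admissible.

(iii) In the white-noise model with the Hölder class, every frontier interval is inadmissible. The triangular-kernel interval at bandwidth $h\le1$ is dominated by one that uses only the estimates at $h$ and $h/2$. For $h\propto n^{-1/5}$, the dead zone shrinks by at least a fixed fraction that does not depend on $n$.

**Proof.** Identify $w$ with its coefficients on the observations. Finite bias requires $w$ to annihilate constants and the functions $u_+$ and $u_-$. Taylor's formula then gives the bias as $\int W_w\theta''$, where
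$$W_w(u)=\sum_{u_i>u}w_i(u_i-u)\qquad\text{for }u>0.$$
The left side is the mirror image, and in white noise the sum is an integral. Hence $\bar B(w)=M\|W_w\|_1$ in the Hölder class and $\bar B(w)=M\|W_w\|_2$ in the Sobolev class.

*Part (i).* On the right window $u_1<\dots<u_k$, the weights are the kernel times a decreasing affine function. They are first positive and then negative, with $\sum w_i=1$ and $\sum w_iu_i=0$. So $W_w$ vanishes at $0$ and at $u_k$. Its slope starts at $-1$, rises, and then falls, remaining positive on the last cell. Thus $W_w<0$ on $(0,u_k)$, with nonzero slope as $u\uparrow u_k$.

Suppose the weights are not affine on this window. Some second divided difference $q$, on three consecutive window points, then has $\langle q,w\rangle\neq0$. It is orthogonal to $x$, and $W_q$ is a hat function. Choose its sign and scale so that $W_w\le W_q\le0$ on the right of the cut-off. The $L^1$ norms add, so $w-q$ is a correlated companion and Theorem 1 applies. The left window is treated in the same way.

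Suppose instead that the weights are affine on both windows. The two moment conditions then identify them with the uniform-kernel weights. Take $\theta^*$ with second derivative $M\operatorname{sign}W_w$, which is zero beyond the outermost window points. Interpolate $w$ by a function that is $C^2$ on each side and affine from the cut-off to each outermost window point. Adding a small multiple of this function to $\theta^*$ preserves the curvature bound, so Theorem 2(i) applies.

Triangular-kernel weights are a quadratic in $u_i$ with nonzero leading coefficient. They are therefore not affine on three points.

*Part (ii).* The class is an ellipsoid plus a subspace, so some $\theta^*$ attains $\bar B(w)$. Any $q$ in the normal cone of $\mathcal C$ there has $\bar B(w+q)=\bar B(w)+\bar B(q)$. Equality in the $L^2$ triangle inequality, with injectivity of $q\mapsto W_q$, makes $q$ a multiple of $w$. No nonzero such multiple is orthogonal to $x$. So $\Theta$ has no nonzero normal vector at $\theta^*$, which is thus an interior point. Theorem 2(i) applies.

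*Part (iii).* The function $W_w$ is continuous and not identically zero. Choose a nonzero smooth bump $N$, supported away from $0$ and $\pm1$, with the sign of $W_w$ and with $|N|\le|W_w|$. Then $w-N''$ is a companion, and Theorem 2(ii) gives the first claim.

For the triangular kernel, on $(0,h)$,
$$w_h(u)=\frac6h\Big(1-\frac uh\Big)\Big(1-\frac{2u}h\Big),\qquad W_{w_h}(u)=-u\Big(1-\frac uh\Big)^3 .$$
So $W_{w_h}\le W_{w_{h/2}}\le0$ on the right, and $w_{h/2}$ is a companion. It is correlated, because on each side
$$\int w_h(w_h-w_{h/2})=\frac{4.8-5.7}{h}\ne0.$$
With $h\propto n^{-1/5}$, multiply both estimators by $n^{2/5}$. Their covariance matrix and all three bias bounds are then free of $n$. The construction in Theorem 1 depends on nothing else. ∎

### 3.2 Bounded controls and difference-in-differences

Let $x,z_1,\dots,z_p$ be a basis of $H$, so that the long regression exists. Let
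$$\mathcal C=\Big\{\gamma_0x+\sum_{j=1}^p\gamma_jz_j:\ |\gamma_0|\le M_0,\ (\gamma_1,\dots,\gamma_p)\in\Gamma\Big\},$$
where $0\le M_0<\infty$ and $\Gamma$ is closed, convex and symmetric with nonempty interior. The term $\gamma_0$ is exactly confounded with $\beta$.

**Corollary 2.**

(i) A frontier interval is admissible if and only if it is centred at the long regression.

(ii) Let $\Gamma$ be the box $|\gamma_j|\le M_j$, with $M_j\in(0,\infty]$. A bias-aware interval is admissible if and only if it is centred at the least-squares coefficient on $x$ in a regression on $x$ and a subset of the $z_j$.

**Proof.** Let $x^*,z_1^*,\dots,z_p^*$ be the dual basis, so that $x^*$ is the long regression weight. Every weight satisfies $\bar B(w)=M_0+\bar B(w-x^*)$, and $\bar B(x^*)=M_0$. So $x^*$ is a companion of every other weight. It has no companion itself, as it minimises worst-case bias. Theorem 2(ii) gives (i).

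For (ii), let $S=\{j:\langle w,z_j\rangle\ne0\}$. For each $j\in S$, the weight $w-\langle w,z_j\rangle z_j^*$ is a companion. By Theorem 1, admissibility requires $\langle w,z_j^*\rangle=0$ for these $j$. Then $w$ lies in the span of $x$ and $\{z_j:j\notin S\}$ and is orthogonal to the latter vectors. It is therefore the least-squares weight for that subset.

Conversely, for a subset regression, take a least-favourable $\theta^*$ whose coefficients on the included controls are zero. Then $\theta^*+tw\in\Theta$ for small $|t|$, and Theorem 2(i) applies. ∎

Part (i) covers the ridge and lasso weights of Armstrong, Kolesár and Kwon (2026) whenever the regressors have full column rank.

Both parts cover the class $\Delta^{SD}(M)$ of Rambachan and Roth (2023) with one post-period. After whitening, the controls are an unrestricted linear trend and the pre-period second differences, each bounded by $M$. The final second difference moves only the post-period coefficient, so $M_0=M$. The long regression extrapolates from the last two pre-treatment periods. A frontier interval that puts any weight on an earlier period is therefore dominated.

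## 4 Conclusion and recommendations

The power lost by a bias-aware interval is not always the price of honesty. On the bias–variance frontier, some of it is avoidable exactly when the estimator has a companion. This happens in standard models for regression discontinuity, bounded controls and difference-in-differences.

First, the half-width $2\bar B$ should be reported as a property of the chosen procedure. When a correlated companion exists, a smaller dead zone is available with no sacrifice of coverage or power. Nearly collinear regressions deserve particular attention, since the difference can be very large there.

Second, admissibility alone is no reason to prefer the uniform kernel or a subset regression. The improvement constructed for regression discontinuity persists as the sample grows, but no numerical lower bound is proved for it, and it may well be negligible in practice.

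The results assume Gaussian errors with known covariance. The criterion is shown to be necessary and sufficient for frontier weights over any class and for arbitrary weights over polyhedral classes, but not for every weight over every curved class. The dominating intervals are not claimed to be admissible themselves, and computing an admissible improvement remains open.
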